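# A Short Route to the Spectrum of XORGAN Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsirigotis, Hjelm, Courville and Mitkas introduced the XORGAN objectives and showed that training is stationary whenever the generator matches the data and the critic vanishes on the data's support. They also showed that the Jacobian at such a point has only real, nonpositive eigenvalues. Their proof differentiates the objectives twice, block by block. We give a shorter proof, under the same hypotheses, which needs only the linear part of the critic's output. Once probabilities are centered at one half, XOR becomes multiplication, and the generator's objective is a constant plus a perfect square to second order. This square gives at once the generator's stationarity, the triangular form of the Jacobian and the sign of the generator's block.

## 1 Introduction

Generative Adversarial Networks (GAN) [1] are commonly studied near an equilibrium through the Jacobian of their training dynamics [2, 3]. Nonreal eigenvalues produce rotation, and gradient penalties are a standard way of damping it. Tsirigotis et al. [4] changed the generator's objective instead. Their main result [4, Proposition 3.4] identifies equilibria at which the critic's input gradient is unconstrained and the spectrum is nevertheless real and nonpositive.

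The only proof known to us is the original one [4, Section 5.2]. It computes both gradients to verify stationarity. It then computes the four blocks of the Jacobian, passing through mixed second derivatives of a two-sample discriminator and cancelling terms between expectations. Here those calculations are replaced by the identity $a^2+b^2-2ab=(a-b)^2$ for the generator and $(1+a)(1-a)=1-a^2$ for the critic. The statement, including the triangular form and the diagonal blocks, is due to [4]. Our contribution is its derivation, which uses no result of that paper.

### 1.1 Discussion on the meaning of negative semi-definiteness

The Jacobian is generally not symmetric. When [4] calls it negative semi-definite, the property established there is that its eigenvalues are nonpositive: Corollary 5.7.1 of that paper deduces the claim from the spectra of the diagonal blocks. We prove the same property. The other possible reading, that $\xi^TJ\xi\le0$ for every $\xi$, is false, as remark 5.1 shows.

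## 2 Methodology

Our one tool is classical. If bits are encoded as signs, XOR is a product, so the means of independent bits multiply. This is Gallager's parity identity [5], known in terms of log-odds as the tanh rule [6].

The closest adversarial objectives are those built as quadratic forms in the difference of two distributions, such as the Maximum Mean Discrepancy loss analyzed by Wang et al. [7] and the PairGAN loss of Tong et al. [8]. For these, a generator that matches the data is stationary against every discriminator. The rank-one case, a squared difference of mean discriminator outputs, appears in Jolicoeur-Martineau [9] and is related to feature matching [10]. XORGAN is not of this form, so those analyses do not apply to it directly. We will see that it agrees with the rank-one case to second order at equilibrium.

Let $P$ and $Q$ be the real and generated distributions on $\mathbb R^d$, and let $D:\mathbb R^d\times\mathbb R^d\to[0,1]$ be a measurable discriminator. The game of [4] is $\min_Q\max_D V(Q,D)$, where

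$$V(Q,D):=\mathbb E_{P\otimes P}\log(1-D)+\mathbb E_{Q\otimes Q}\log(1-D)+\mathbb E_{P\otimes Q}\log D+\mathbb E_{Q\otimes P}\log D. \tag{1}$$

## 3 Theoretical Results

### 3.1 Global Optimality in Centered Variables

For completeness we first solve (1), by the pointwise maximization of [1, 4]. The main result does not depend on this subsection. For arbitrary $P$ and $Q$, put $M=(P+Q)/2$ and define $\tau:\mathbb R^d\to[-1,1]$ by $dP=(1+\tau)\,dM$, so that $dQ=(1-\tau)\,dM$.

**Proposition 3.1 (*Optimal players of (1), Tsirigotis et al. [4]*)**

The optimal discriminator is $D(x,y)=\frac12\big(1-\tau(x)\tau(y)\big)$, uniquely up to $M\otimes M$-null sets. The unique optimal generator is $Q=P$.

*Proof:* With $\rho(x,y)=\tau(x)\tau(y)$ and the convention $0\log0=0$,

$$V(Q,D)=2\,\mathbb E_{M\otimes M}\big[(1+\rho)\log(1-D)+(1-\rho)\log D\big].$$

The integrand has the unique maximizer $D=(1-\rho)/2$. Hence $\max_DV\ge V(Q,\frac12)=-4\log2$, with equality exactly when $\rho=0$ almost everywhere. Since $\mathbb E\rho^2=(\mathbb E_M\tau^2)^2$, this happens exactly when $Q=P$. □

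### 3.2 XORGAN Objectives as Products

Let $C_\psi$ be the critic, $G_\theta$ the generator, $Z$ the latent variable and $Q_\theta$ the law of $G_\theta(Z)$. Write $\sigma(c)=1/(1+e^{-c})$.

**Definition 3.2 (*XORGAN objectives [4]*)**

$$L_{GAN}(\psi,\theta):=\mathbb E_{P}\log\sigma(C_\psi)+\mathbb E_{Q_\theta}\log\sigma(-C_\psi),\qquad L_{XOR}(\psi,\theta):=V(Q_\theta,D_\psi), \tag{2}$$

where $D_\psi(x,y):=\sigma(C_\psi(x))\,\sigma(-C_\psi(y))+\sigma(-C_\psi(x))\,\sigma(C_\psi(y))$.

Set $t_\psi:=\tanh(C_\psi/2)$. Then $\sigma(\pm C_\psi)=\frac12(1\pm t_\psi)$, and so $D_\psi(x,y)=\frac12\big(1-t_\psi(x)t_\psi(y)\big)$. For $X\sim P$, define the real and fake scores

$$R:=t_\psi(X),\qquad F:=t_\psi(G_\theta(Z)).$$

A prime will denote evaluation at an independent copy of $(X,Z)$. The objectives become

$$L_{GAN}+2\log2=\mathbb E\log(1+R)+\mathbb E\log(1-F), \tag{3a}$$

$$L_{XOR}+4\log2=\mathbb E\log(1+RR')+\mathbb E\log(1+FF')+2\,\mathbb E\log(1-RF'). \tag{3b}$$

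### 3.3 Spectrum of the Continuous-Time Training Dynamics

Training is the system

$$\dot\psi=\nabla_\psi L_{GAN},\qquad \dot\theta=-\nabla_\theta L_{XOR}. \tag{4}$$

We assume the regularity that the calculations of [4] use implicitly. The critic is $C^2$ in $(\psi,x)$, and the generator is $C^2$ in $\theta$ and measurable in $z$. Near the point under study, each expectation in (3) is $C^2$ and may be differentiated twice under the integral sign, with integrable derivatives. In particular, *the second-order Taylor polynomial of each expectation is the expectation of the second-order Taylor polynomial of its integrand.* We assume neither densities nor compact supports.

**Proposition 3.3 (*Equilibria of XORGAN and their spectrum, Tsirigotis et al. [4]*)**

Suppose that

$$Q_{\theta^*}=P\quad\text{and}\quad C_{\psi^*}(x)=0\quad\forall x\in\operatorname{supp}P. \tag{5}$$

Then $(\psi^*,\theta^*)$ is an equilibrium of (4), and all eigenvalues of the Jacobian $J$ at this point are real and nonpositive. More precisely, let

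$$\varphi(x):=\nabla_\psi C_\psi(x)\big|_{\psi^*},\qquad \gamma(z):=\nabla_\theta\, C_{\psi^*}(G_\theta(z))\big|_{\theta^*}.$$

Then, for some matrix $B$,

$$J=\begin{pmatrix}-\frac12A&B\\[2pt]0&-\frac12gg^T\end{pmatrix},\qquad A:=\mathbb E\,\varphi(X)\varphi(X)^T,\qquad g:=\mathbb E\,\gamma(Z). \tag{6}$$

The proof, in section 5.2, consists of replacing $R$ and $F$ by their linear parts.

## 4 Conclusions and Future Work

The generator sees the critic only through products of two independent scores, both of which vanish at equilibrium. This is why the curvature of the networks never enters its second-order expansion, and why its block of the Jacobian has rank at most one. It follows that $J$ is singular whenever the generator has more than one parameter. The asymptotic stability question raised in [4] therefore needs more than the spectrum, and we do not address it here.

## 5 Supplementary Material

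### 5.1 Remarks on the Statement

These remarks relate our formulation to that of [4]. The proofs do not use them.

**Remark 5.1 (the quadratic form of $J$ can be positive).** Take $P=\delta_0$, $G_\theta\equiv\theta$ and $C_\psi(x)=x+\psi(1+2x)$. The origin satisfies (5), with $A=g=1$. Since $\partial_\psi L_{GAN}(0,\theta)=\frac12-\sigma(\theta)(1+2\theta)$, we have $B=-\frac54$. Both eigenvalues of $J$ equal $-\frac12$, yet $\xi=(1,-1)^T$ gives $\xi^TJ\xi=\frac14$.

**Remark 5.2 (tangent spaces).** The supplement of [4] also asserts strict negativity transverse to the sets

$$\{\psi:C_\psi=0\text{ on }\operatorname{supp}P\}\qquad\text{and}\qquad\{\theta:\mathbb E_{Q_\theta}C_{\psi^*}=0\}.$$

Its argument identifies their tangent spaces with the spaces $N_D$ and $N_G$ of corollary 5.3 below. That identification is a nondegeneracy assumption. For example, if $C_\psi\equiv\psi^2$, the first set is a single point, but $A=0$ and strict negativity fails. We therefore state the corollary with $N_D$ and $N_G$ themselves, which gives the tangent-space version whenever the identification holds.

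### 5.2 Proofs about the Spectrum of XORGAN Training

*Proof of proposition 3.3:* Write $(\psi,\theta)=(\psi^*+u,\theta^*+w)$, and let $\simeq$ denote equality up to $o(|u|^2+|w|^2)$. Both $X$ and $Y:=G_{\theta^*}(Z)$ have law $P$, so by (5) the scores $R$ and $F$ vanish almost surely at $(u,w)=0$. Their linear parts are

$$r=\tfrac12u^T\varphi(X),\qquad f=\tfrac12u^T\varphi(Y)+\tfrac12w^T\gamma(Z).$$

Since $\log(1+s)=s+O(s^2)$, the three integrands in (3b) have second-order Taylor polynomials $rr'$, $ff'$ and $-rf'$. By independence, and because $X$ and $Y$ have the same law,

$$L_{XOR}+4\log2\;\simeq\;\mathbb E[rr'+ff'-2rf']\;=\;(\mathbb Ef-\mathbb Er)^2\;=\;\tfrac14(g^Tw)^2. \tag{7}$$

When $w=0$, we may replace $Y$ by $X$, and thus $F$ by $R$, in (3a). This gives

$$L_{GAN}(\psi^*+u,\theta^*)+2\log2\;=\;\mathbb E\log(1-R^2)\;\simeq\;-\mathbb E\,r^2\;=\;-\tfrac14u^TAu. \tag{8}$$

All these moments exist, because the Taylor polynomials $r^2$ and $ff'$ are integrable by assumption and $(\mathbb E|f|)^2=\mathbb E|ff'|$.

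Neither (7) nor (8) has a linear term, so the point is an equilibrium. The quadratic term of (7) gives the bottom row of (6), and that of (8) gives the top left block. Therefore

$$\det(\lambda I-J)=\det\big(\lambda I+\tfrac12A\big)\,\det\big(\lambda I+\tfrac12gg^T\big).$$

Both $A$ and $gg^T$ are symmetric and positive semi-definite, so every root is real and nonpositive. □

**Corollary 5.3 (*Strictly negative directions*)**

Let $N_D:=\{u:u^T\varphi=0\text{ on }\operatorname{supp}P\}$ and $N_G:=\{w:g^Tw=0\}$. The diagonal blocks of $J$ satisfy

$$u^TJ_{\psi\psi}u<0\iff u\notin N_D,\qquad w^TJ_{\theta\theta}w<0\iff w\notin N_G.$$

If subspaces $U$ and $W$ satisfy $U\cap N_D=\{0\}$ and $W\cap N_G=\{0\}$, then $J$, restricted and orthogonally projected to $U\times W$, has only real, strictly negative eigenvalues.

*Proof:* By (6), the two quadratic forms are $-\frac12\mathbb E(u^T\varphi(X))^2$ and $-\frac12(g^Tw)^2$. Since $\varphi$ is continuous, the equivalences follow. The projected matrix is again block triangular, and its diagonal blocks are symmetric and negative definite. □
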